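# Worst-case performance of pairwise module selection for pilot training

Claude

*Autonomous unpublished manuscript*

## 1. Background

A session in a full flight simulator can include only a few of the available training modules. The manuscript *Module design for pilots training with full flight simulator* (Anonymous n.d.) models a pilot's scores as a multivariate normal vector and seeks the $m$ modules with the smallest expected minimum score. Greedy selection requires many simulations, so the manuscript proposes an *improvement-based approach*, which compares a candidate with one selected module at a time through the formula of Clark (1961). Its *mixed approach* uses these comparisons to form a shortlist and simulates only the shortlisted modules. Both do well in its experiments, but no approximation guarantee is given.

We ask how much of the attainable reduction in the expected minimum is lost by comparing modules two at a time. We determine the worst case.

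1. With equal means, the fraction retained tends to $\sqrt2-1$ as $m$ grows.
2. With standardized mean differences at most $\kappa$, it tends to an explicit function of $\kappa$ that decays like $\kappa^{-3}e^{-\kappa^2}$.
3. With unrestricted means, it is exactly $1/m$.

None of these values depends on the length of the shortlist. We also give a simulation-free method whose guarantee survives arbitrary means. It does at least as well as the optimal session would do if all standard deviations were multiplied by $1/2-o(1)$.

## 2. Problem Formulation

Let $\mathcal X$ contain $M\ge m\ge2$ modules. The scores $Y(x)$ are jointly normal with known mean vector $\theta$ and known, possibly singular, covariance matrix $\Lambda$. Every approach starts from a module $x_1$ of smallest mean. Write

$$X_x=Y(x_1)-Y(x)=-d_x+\langle v_x,\mathbf g\rangle,\qquad \sigma_{xy}=\|v_x-v_y\|,$$

where $\mathbf g$ is a standard normal vector, $d_x\ge0$ and $X_{x_1}=0$. Thus $\sigma_{xy}$ is the standard deviation of $Y(x)-Y(y)$. The *gain* of a session $S$ and the optimal gain are

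$$G(S)=\mathbb E\max_{x\in S}X_x=\mathbb E\,Y(x_1)-\mathbb E\min_{x\in S}Y(x),\qquad G^*=\max_{|T|=m}G(T).$$

Maximizing $G$ is equivalent to minimizing the expected minimum, and ratios of gains do not depend on the origin or unit of the scoring scale.

For $\kappa\ge0$, we consider the instances satisfying

$$|d_x-d_y|\le\kappa\,\sigma_{xy}\quad\text{for all }x,y\in\mathcal X.\tag{1}$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Condition (1) says that, for any two modules, at least a fraction $\Phi(-\kappa)$ of pilots score no higher on the first than on the second. We write $\kappa=\infty$ when no condition is imposed.

## 3. Methodology

We study the manuscript's approaches as members of a larger family. A *pair index* is a continuous function $J(a,s)$ on $\mathbb R\times[0,\infty)$ that is positively homogeneous of degree one, nondecreasing in $a$, and strictly increasing in $s$. In particular, $J(0,1)>0$. Define

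$$J_{xy}=J(d_y-d_x,\sigma_{xy}),\qquad \mathrm{Ctr}(x,S)=\min_{y\in S}J_{xy}.$$

For an integer $L\ge1$, the rule $(J,L)$ is as follows.

1. Set $S_1=\{x_1\}$.
2. For $j=2,\dots,m$, shortlist the $L$ unselected modules with the largest contribution $\mathrm{Ctr}(x,S_{j-1})$, or all of them if fewer remain. Let $x_j$ maximize $G(S_{j-1}\cup\{x\})$ over the shortlist, and set $S_j=S_{j-1}\cup\{x_j\}$.
3. Output $S_m$.

Expectations are evaluated exactly. Let $R^J_{m,L}(\kappa)$ be the infimum of $G(S_m)/G^*$ over all $M$, all instances satisfying (1) with $G^*>0$, and all ways of breaking ties, including the choice of $x_1$.

The manuscript uses the index

$$\Psi(a,s)=\mathbb E(a+sg)^+,\qquad g\sim N(0,1),$$

for which $J_{xy}=\mathbb E\,Y(y)-\mathbb E\min\{Y(x),Y(y)\}$. Its displayed definition has the opposite sign. We follow its text, in which the largest reduction is preferred and a duplicate contributes zero. The improvement-based approach is $(\Psi,1)$ and the mixed approach is $(\Psi,10)$. Other indices include $a+bs$ with $b>0$, and $s$ itself. For $L=1$, the latter gives the farthest-first traversal of Gonzalez (1985).

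The closest earlier analysis is that of Downie et al. (2022), whose *optimistic algorithm* for submodular functions specializes to $(\Psi,1)$. They show that pairwise values cannot guarantee more than $2/m$ for general monotone submodular functions. Their guarantee for this algorithm depends on the ratios of true to pairwise marginal gains, and it tends to zero as $m$ grows even for independent, identically distributed normal scores.

With full evaluations of $G$, greedy selection attains $1-1/e$ of the best gain among sessions containing $x_1$ (Nemhauser et al. 1978). Mehta et al. (2020) give an approximation scheme for independent variables. De et al. (2024) and Nadimpalli (2026) approximate Gaussian suprema by small subfamilies, but they add constants to the retained variables, which a session designer cannot do.

Below, $g$'s with different subscripts or primes are independent standard normals, and $\gamma_n=\mathbb E\max_{i\le n}g_i$. We use two standard facts.

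**(F1)** If two normal vectors $Z,Z'$ have the same mean vector and $\operatorname{var}(Z_i-Z_j)\ge\operatorname{var}(Z'_i-Z'_j)$ for all $i,j$, then $\mathbb E\max_iZ_i\ge\mathbb E\max_iZ'_i$. This is the Sudakov–Fernique inequality (Adler and Taylor 2007, Theorem 2.2.3).

**(F2)** Any $n$ centered normal variables with standard deviations at most $s$ have expected maximum at most $s\sqrt{2\ln n}$. Also, $\max_{i\le n}g_i/\sqrt{2\ln n}\to1$ in $L^1$.

## 4. Some special cases

### 4.1. Two normal variables

Let $\psi(t)=\mathbb E(g-t)^+=\phi(t)-t\Phi(-t)$. Clark's formula reads $\Psi(a,s)=s\psi(-a/s)$ for $s>0$. The function $e^{t^2/2}\psi(t)=\int_0^\infty ze^{-tz}\phi(z)\,dz$ is decreasing, so

$$\psi(\alpha t)\le e^{-(\alpha^2-1)t^2/2}\,\psi(t)\qquad(t\ge0,\ \alpha\ge1).\tag{2}$$

Define

$$p=p(\kappa)=\inf_{t<\kappa}\frac{\psi(t)}{\kappa-t}.\tag{3}$$

The quotient tends to $1$ as $t\to-\infty$, and its derivative has the sign of $\phi(t)-\kappa\Phi(-t)$. Hence $p(0)=1$. For $\kappa>0$, we have $p=\Phi(-t_\kappa)$, where $t_\kappa<\kappa$ is the unique solution of $\phi(t)/\Phi(-t)=\kappa$. In particular, $0<p\le1$ and $p\to0$ as $\kappa\to\infty$. Moreover,

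$$\Psi(A-\kappa w,w)\ge pA\qquad(w>0,\ A\in\mathbb R).\tag{4}$$

This is trivial for $A\le0$. For $A>0$, take $t=\kappa-A/w$ in (3).

### 4.2. Several normal variables

The smallest pairwise improvement is only an upper bound on the true improvement. The same function $\Psi$ gives a lower bound when it is evaluated at the distance to a convex hull.

LEMMA 1. *Let $S$ be nonempty, and let $\rho$ be the distance from $v_x$ to $\operatorname{conv}\{v_y:y\in S\}$. Then*

$$G(S\cup\{x\})-G(S)\ge\Psi\big(-d_x-G(S),\,\rho\big).$$

*Proof.* Put $Z=\min_{y\in S}(X_x-X_y)$ and $a=\mathbb EZ=-d_x-G(S)$. The left side equals $\mathbb EZ^+$. If $\rho=0$, Jensen's inequality gives the claim.

Otherwise, let $e$ be the unit vector pointing from the nearest point of the hull to $v_x$. Then $\langle v_x-v_y,e\rangle\ge\rho$ for every $y\in S$. Write $\mathbf g=ze+\mathbf g^\perp$, where $z$ is standard normal and independent of $\mathbf g^\perp$. For fixed $\mathbf g^\perp$, both $H=Z-\rho z$ and $I=\mathbb I\{a+\rho z>0\}$ are nondecreasing in $z$. They therefore have nonnegative conditional covariance, which gives $\mathbb E[HI]\ge a\,\mathbb EI$. Thus

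$$\mathbb EZ^+\ge\mathbb E[ZI]\ge\mathbb E[(a+\rho z)I]=\Psi(a,\rho).\qquad\blacksquare$$

## 5. Selection with known $\theta$ and $\Lambda$

### 5.1. Improvement-based and mixed approaches

THEOREM 1. *Fix a pair index $J$ and $0\le\kappa<\infty$, and let $\lambda=J(-\kappa,1)^+/J(0,1)$. Uniformly in $L\ge1$,*

$$\lim_{m\to\infty}R^J_{m,L}(\kappa)=\frac{p\lambda}{p\lambda+\sqrt2}.$$

*For the improvement-based and mixed approaches, this limit is*

$$\frac{p(\kappa)\psi(\kappa)}{p(\kappa)\psi(\kappa)+1/\sqrt\pi}.$$

THEOREM 2. *For every $m\ge2$ and $L\ge1$, we have $R^\Psi_{m,L}(\infty)=1/m$.*

**Table 1** Limiting worst-case ratios (rounded)

| $\kappa$ | $p(\kappa)$ | $J=\Psi$ | $J(a,s)=s$ |
|---|---|---|---|
| 0 | 1 | 0.414 | 0.414 |
| 0.5 | 0.698 | 0.197 | 0.330 |
| 1 | 0.381 | 0.053 | 0.212 |
| 2 | 0.058 | 0.0009 | 0.039 |

We draw three conclusions.

1. A shortlist does not improve the limit, however fast $L$ grows with $m$.
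2. Since $p\sim e\,\phi(\kappa)/\kappa$ and $\psi(\kappa)\sim\phi(\kappa)/\kappa^2$, the limit for $\Psi$ has order $\kappa^{-3}e^{-\kappa^2}$ for large $\kappa$.
3. Since $\lambda\le1$, no pair index has a limit above $p/(p+\sqrt2)$. This value is attained by ignoring the means after the first step, and it too tends to zero as $\kappa$ grows.

These are worst cases over pools of any size. They do not contradict the good averages that the manuscript reports for 8 modules out of 50.

### 5.2. Threshold approach

Changing the index cannot remove the dependence on the means, so we change the procedure. We guess a gain $u$ and admit a module only if it certifies a fixed share of $u$. There are two versions:

- **Pair version:** $\rho(x,S)=\min_{y\in S}\sigma_{xy}/\sqrt2$, with $\omega=\sqrt2$.
- **Hull version:** $\rho(x,S)=\operatorname{dist}(v_x,\operatorname{conv}\{v_y:y\in S\})$, with $\omega=1$.

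Let $k=\lfloor m/2\rfloor$. The subroutine $\mathrm{Scan}(u)$ starts from $S=\{x_1\}$ and visits the other modules in nondecreasing order of $d_x$. It adds $x$ to $S$ if

$$\Psi\big(-d_x-u,\ \rho(x,S)\big)>u/k.\tag{5}$$

If it makes $k$ additions, it stops and is called *full*. Given $\varepsilon>0$, the approach is as follows.

1. Let $x_2$ maximize $\mathbb EX_x^+$, and call the maximum $\delta$. If $\delta=0$, output any session containing $x_1$.
2. Set $(u_-,S_-)=(\delta,\{x_1,x_2\})$ and $(u_+,S_+)=(k\delta,\{x_1\})$.
3. While $u_+>(1+\varepsilon)u_-$, run $\mathrm{Scan}(u)$ at $u=\sqrt{u_-u_+}$, obtaining $S$. Replace $(u_-,S_-)$ by $(u,S)$ if the scan is full, and replace $(u_+,S_+)$ by $(u,S)$ otherwise.
4. Output $S_-\cup S_+$, which has at most $2k$ modules, padded arbitrarily to size $m$.

Scanning with individual exclusion radii follows the weighted center heuristic of Plesník (1987). Separation from the hull of earlier points is the convex separation of Artstein et al. (2004). The new ingredient is the choice of radii in (5), which Lemma 1 justifies.

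Our benchmark is the optimal gain when $\Lambda$ is replaced by $c^2\Lambda$:

$$G^*_c=\max_{|T|=m}\mathbb E\max_{x\in T}\big(-d_x+c\langle v_x,\mathbf g\rangle\big).$$

As in Sviridenko et al. (2017), only one part of the objective is discounted. With equal means, $G_c^*=cG^*$. In general, $G^*_c\le cG^*$ for $c\le1$, so reaching $G_c^*$ is a weaker guarantee than ratio $c$.

Let $\tau>0$ solve $k\psi(\tau)=\tau$, and set

$$\beta_m=\min_{\alpha\ge1}\Big\{\alpha+\frac mk\,e^{-(\alpha^2-1)\tau^2/2}\Big\}.\tag{6}$$

Taking $\alpha=1$ gives $\beta_m\le4$. Since $\tau\to\infty$ with $m$, we also have $\beta_m\to1$.

THEOREM 3. *(i) For every $m\ge2$, $\theta$ and $\Lambda$, the threshold approach returns a session $S$ with*

$$G(S)\ge G^*_c,\qquad c=\frac1{(1+\varepsilon)(1+\omega\beta_m)}.$$

*With $\varepsilon=1/\ln m$ and $m\to\infty$, it uses $O(\ln\ln m)$ scans, and $c$ tends to $\sqrt2-1$ in the pair version and to $1/2$ in the hull version.*

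*(ii) For every pair index $J$, every $c\in(0,1]$ and every $\eta>0$, the following holds for all large $m$ and all $L$: on some instance, the rule $(J,L)$ has $G(S_m)<\eta\,G^*_c$.*

After one sort, a scan takes $O(Mm)$ arithmetic operations and evaluations of $\Psi$ in the pair version. In the hull version, it solves at most $M$ convex quadratic programs with at most $k$ variables each. Neither version simulates. With equal means and large $m$, the hull version has a strictly better worst-case ratio than every rule $(J,L)$.

## 6. Worst-case analysis

In Lemmas 2–4, we fix $J$ and $\kappa<\infty$, assume (1), and rescale $J$ so that $J(0,1)=1$. Every $o(1)$ term is uniform in the instance and in $L$.

LEMMA 2. *Let $S=\{x_1,\dots,x_n\}$ satisfy $J_{x_jx_i}\ge\delta\ge0$ for all $i<j$. Then, as $n\to\infty$,*

$$G(S)\ge(1-o(1))\,p\,\delta\sqrt{\ln n}.$$

*Proof.* The case $\delta=0$ is trivial, so rescale the scores to make $\delta=1$. Fix $s\in(0,1)$. Since $J(0,s)=s$, there is $\epsilon>0$ with $J(\epsilon,s)<1$. By monotonicity,

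$$\sigma_{x_ix_j}>s\quad\text{whenever }i<j\text{ and }d_{x_i}-d_{x_j}\le\epsilon.\tag{7}$$

Taking $i=1$ gives $\|v_{x_j}\|>s$ for all $j\ge2$.

We may assume $G(S)\le\sqrt{\ln n}$. For $x\in S$, condition (1) gives $G(S)\ge\mathbb EX_x^+\ge\psi(\kappa)\|v_x\|$. Hence

$$0\le d_x\le\kappa\sqrt{\ln n}/\psi(\kappa).$$

Cut this range into intervals of length $\epsilon$. One interval contains the values $d_x$ of a set $B\subseteq S\setminus\{x_1\}$ with $\ln|B|=(1-o(1))\ln n$. By (7), distinct members of $B$ are at distance greater than $s$.

Let $w=\min_{x\in B}\|v_x\|-s>0$. Applying (1) to $x_1$ and a minimizer shows that $d_x\le\kappa(w+s)+\epsilon$ throughout $B$. Consider

$$X'_{x_1}=0,\qquad X'_x=-d_x+wg_0+sg_x/\sqrt2\quad(x\in B).$$

The distances within $B$ are now $s$, and the distances to $x_1$ are at most $w+s$. No distance has increased. Apply (F1), then Jensen's inequality conditionally on $g_0$, and then (4):

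$$G(S)\ge\Psi(A-\kappa w,w)\ge pA,\qquad A=s\gamma_{|B|}/\sqrt2-\kappa s-\epsilon.$$

By (F2), $A=(s-o(1))\sqrt{\ln n}$. Since $s<1$ was arbitrary, the lemma follows. ■

LEMMA 3. *If $\lambda>0$, the rule $(J,L)$ satisfies*

$$G^*\le\Big(1+\frac{\sqrt2}{p\lambda}+o(1)\Big)G(S_m).$$

*Proof.* Condition (1) implies $J_{xy}\ge\lambda\sigma_{xy}\ge0$. For large $m$, set

$$n=\lceil m/\ln m\rceil<m,\qquad\delta=\min_{2\le j\le n}\mathrm{Ctr}(x_j,S_{j-1}).$$

Call $x$ *far* if $x\notin S_m$ and $\mathrm{Ctr}(x,S_m)>\delta$, and *near* otherwise. Each near $x$ has a representative $\pi(x)\in S_m$ with $\sigma_{x\pi(x)}\le\delta/\lambda$. For an optimal session $T$,

$$\max_{x\in T}X_x-\max_{y\in S_m}X_y\le\max_{x\in T\text{ near}}(X_x-X_{\pi(x)})^++\sum_{x\in T\text{ far}}\Big(X_x-\max_{y\in S_m}X_y\Big)^+,\tag{8}$$

where an empty maximum is zero.

**(a) The near modules.** Each $X_x-X_{\pi(x)}$ has standard deviation at most $\delta/\lambda$ and mean at most $\kappa\delta/\lambda$. By (F2) and Lemma 2 applied to $S_n$, the first term on the right of (8) has expectation at most

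$$\frac\delta\lambda\Big(\kappa+\sqrt{2\ln(m+1)}\Big)\le\Big(\frac{\sqrt2}{p\lambda}+o(1)\Big)G(S_n).$$

**(b) The far modules.** At the step attaining $\delta$, a module with contribution $\delta$ entered the shortlist. So fewer than $L$ unselected modules had a larger contribution. Contributions never increase, and therefore every far module is shortlisted at every later step. For a far $x$ and $n<j\le m$, it follows that

$$\mathbb E\Big(X_x-\max_{y\in S_m}X_y\Big)^+\le G(S_{j-1}\cup\{x\})-G(S_{j-1})\le G(S_j)-G(S_{j-1}).$$

Averaging over $j$ bounds the expectation of the sum in (8) by $\frac m{m-n}\big(G(S_m)-G(S_n)\big)$.

Combining (a) and (b), we obtain

$$G^*\le G(S_m)+\Big(\frac{\sqrt2}{p\lambda}+o(1)\Big)G(S_n)+(1+o(1))\big(G(S_m)-G(S_n)\big).$$

The claim follows because $\sqrt2/(p\lambda)\ge1$ and $0\le G(S_n)\le G(S_m)$. ■

To match this bound, we use an instance in which the optimal session collects variation at two scales. The rule finds the coarse scale and then spends its remaining budget on decoys.

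LEMMA 4. *Suppose $\lambda>0$. Fix $t<\kappa$ and $0<r<1/\lambda$, and put $q=\psi(t)/(\kappa-t)$ and $A=\sqrt{\ln m}$. For all large $m$ and all $L$, there is an instance satisfying (1) on which*

$$G(S_m)\le(q+o(1))A,\qquad G^*\ge(q+\sqrt2\,r-o(1))A.$$

*On the same instance, $G_c^*\ge(\sqrt2\,cr-o(1))A$ for each fixed $c>0$.*

*Proof.* Set

$$K=\lceil\ln m\rceil,\quad n=\Big\lfloor\frac m{K+1}\Big\rfloor,\quad w=\frac A{\kappa-t},\quad a=\frac A{\sqrt{2\ln K}},\quad b=\sqrt{a^2-2r^2}.$$

As $m\to\infty$, the quantities $w$, $a$ and $a^2/w$ tend to infinity, while $a-b\to0$ and $\ln n\sim\ln m$. Let $U=w(g_0-\kappa)$, and take $Y(x)=-X_x$ for the following modules.

| Module | $X_x$ | $d_x$ |
|---|---|---|
| root $x_1$ | $0$ | $0$ |
| leaf $j$ of the root, $1\le j\le n$ | $r(g_{0,j}-\kappa)$ | $\kappa r$ |
| decoy $j$, $1\le j\le m$ ($L$ copies each) | $U+g'_j/\sqrt2$ | $\kappa w$ |
| hub $i$, $1\le i\le K$ ($L$ copies each) | $U+ag_i$ | $\kappa w$ |
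| leaf $j$ of hub $i$, $1\le j\le n$ | $U+bg_i+r(g_{i,j}-\kappa)$ | $\kappa(w+r)$ |

**(a) Condition (1).** Pairs with equal means need no check. A leaf is at distance at least $r$ from every other module, which settles pairs within the first two rows and within the last three. A module from the first two rows is at distance at least $w$ from one in the last three. This settles all remaining pairs except the root and a leaf of a hub. Their distance is $\sqrt{w^2+a^2-r^2}$, which is at least $w+r$ for large $m$.

**(b) No leaf is shortlisted.** Suppose the current set $S$ contains no leaf and $|S|<m$. Some decoy has no copy in $S$. Its index is $1$ against other decoys, at least $a$ against hubs, and at least $\lambda w$ against the root. For large $m$, its $L$ copies thus have contribution at least $1$.

A leaf of the root has contribution at most $\lambda r<1$. If a copy of hub $i$ lies in $S$, each leaf of that hub has contribution at most

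$$J\big(-\kappa r,\sqrt{r^2+(a-b)^2}\big)=\lambda r+o(1)<1.$$

If no copy of hub $i$ lies in $S$, then no member of $S$ involves $g_i$ or $g_{i,j}$. For every $y\in S$, the squared distance from a leaf of this hub to $y$ is then smaller by $r^2$ than that from the hub to $y$. The leaf's value of $d_x$ is no smaller than the hub's. Hence its contribution is strictly below that of the $L$ copies of the hub.

In each case, $L$ unselected modules strictly outrank the leaf. By induction, $S_m$ contains no leaf.

**(c) The gains.** By (F2), each of $a\max_{1\le i\le K}g_i$, $b\max_{1\le i\le K}g_i$ and $\max_jg'_j/\sqrt2$, divided by $A$, tends to $1$ in $L^1$. Also, $\mathbb E(U+A)^+=w\psi(t)=qA$. Part (b) gives

$$G(S_m)\le\mathbb E\Big(U+\max\big\{a\max_{1\le i\le K}g_i,\ \max_jg'_j/\sqrt2\big\}\Big)^+=(q+o(1))A.$$

There are at most $m$ leaves, so one session can contain them all. Jensen's inequality, conditionally on $g_0,\dots,g_K$, gives

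$$G^*\ge\mathbb E\Big(U+b\max_{1\le i\le K}g_i\Big)^++r(\gamma_n-\kappa)=(q+\sqrt2\,r+o(1))A.$$

The leaves of the root alone give $G_c^*\ge r(c\gamma_n-\kappa)=(\sqrt2\,cr+o(1))A$. ■

*Proof of Theorem 1.* Suppose $\lambda>0$. Lemma 3 gives the lower bound. Lemma 4 gives

$$\limsup_{m\to\infty}\ \sup_LR^J_{m,L}(\kappa)\le\frac q{q+\sqrt2\,r}.$$

Let $q\to p$, using (3), and let $r\to1/\lambda$. The two bounds then agree.

If $\lambda=0$, continuity gives $\kappa'<\kappa$ with $J(-\kappa',1)$ positive and arbitrarily small. An instance satisfying (1) for $\kappa'$ also satisfies it for $\kappa$, so the limit is zero. Finally, for $J=\Psi$ we have $\lambda=\psi(\kappa)/\psi(0)=\sqrt{2\pi}\,\psi(\kappa)$. ■

*Proof of Theorem 2.* At the second step, the contribution of $x$ is its true gain $\mathbb EX_x^+$. Hence $G(S_m)\ge\max_x\mathbb EX_x^+$. Since $G(T)\le\sum_{x\in T}\mathbb EX_x^+$, the ratio is at least $1/m$.

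For the converse, fix $t>0$ and $r\in(0,1)$. Let $U_i=(g_i-t)/\psi(t)$, so that $\mathbb EU_i^+=1$. Take the root $X_{x_1}=0$, $L$ copies of each decoy $U_0+\sqrt\pi\,g'_j$ for $1\le j\le m$, and the $m$ modules

$$r\sqrt{2\pi}\,g_1,\quad-r\sqrt{2\pi}\,g_1,\quad rU_3,\ \dots,\ rU_m.\tag{9}$$

Each module in (9) has index $r$ against the root. A decoy has index $1$ against a different decoy and, by Jensen's inequality, at least $1$ against the root. Some decoy always has all $L$ copies unselected, so no module in (9) is ever shortlisted. With $Z=\sqrt\pi\max_j|g'_j|$,

$$G(S_m)\le\mathbb E(U_0+Z)^+\le1+\mathbb E\big[Z\,\mathbb I\{U_0>-Z\}\big].$$

As $t\to\infty$, $U_0\to-\infty$ almost surely, so the right side tends to $1$ by dominated convergence.

The maximum of (9) is nonnegative. Restricting it to the events that none, or exactly one, of $g_3,\dots,g_m$ exceeds $t$ gives

$$G^*\ge r\big[2\Phi(t)^{m-2}+(m-2)\Phi(t)^{m-3}\big]\longrightarrow rm.$$

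Letting $r\to1$ completes the proof. ■

It remains to analyze the threshold approach. Condition (1) is no longer assumed. For a given $u>0$, let $s_x>0$ solve

$$\Psi(-d_x-u,s_x)=u/k.$$

Then $s_x$ is nondecreasing in $d_x$, and test (5) is equivalent to $\rho(x,S)>s_x$.

LEMMA 5. *If $\mathrm{Scan}(u)$ is full, its output $S$ satisfies $G(S)\ge u$.*

*Proof.* Let $y_1,\dots,y_k$ be the added modules, in order. Suppose first that each $v_{y_j}$ is at distance at least $s_{y_j}$ from $\operatorname{conv}\{0,v_{y_1},\dots,v_{y_{j-1}}\}$. This holds in the hull version. If $G(S)<u$, then every intermediate gain is below $u$. By Lemma 1, the addition of $y_j$ raises the gain by at least $\Psi(-d_{y_j}-u,s_{y_j})=u/k$. Summing gives $G(S)\ge u$, a contradiction.

In the pair version, $\|v_{y_j}\|\ge s_{y_j}$, and the scanning order gives

$$\sigma_{y_iy_j}^2\ge2s_{y_j}^2\ge s_{y_i}^2+s_{y_j}^2\qquad(i<j).$$

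By (F1), replacing each $X_{y_j}$ by $-d_{y_j}+s_{y_j}g_j$ does not increase $G(S)$. For these independent variables, the successive hull distances are exactly $s_{y_j}$, so the first case applies. ■

LEMMA 6. *Let $c_0=1/(1+\omega\beta_m)$. If $\mathrm{Scan}(u)$ is not full, its output $S$ satisfies*

$$G^*_{c_0}\le c_0G(S)+(1-c_0)u.$$

*Proof.* The scan has visited every module. If $x$ was rejected, then $v_x$ lies within $\omega s_x$ of a convex combination $\bar v_x$ of the vectors of modules $y$ selected earlier. All of these have $d_y\le d_x$. For $x\in S$, take $\bar v_x=v_x$. In both cases, $W_x=\langle v_x-\bar v_x,\mathbf g\rangle/\omega$ is centered normal with standard deviation at most $s_x$, and

$$X_x\le\max_{y\in S}X_y+\omega W_x.\tag{10}$$

Let $\alpha$ attain the minimum in (6), so that $\alpha\le\beta_m$. Put $h_x=d_x+u$ and $t_x=h_x/s_x$. Since $s_x\psi(t_x)=u/k\le h_x/k$, we have $k\psi(t_x)\le t_x$, and thus $t_x\ge\tau$. By (2),

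$$\mathbb E(W_x-\alpha h_x)^+\le s_x\psi(\alpha t_x)\le\frac uk\,e^{-(\alpha^2-1)\tau^2/2}.$$

Also, $W_x-\beta_md_x\le\alpha u+(W_x-\alpha h_x)^+$. For every session $T$, we therefore have

$$\mathbb E\max_{x\in T}(W_x-\beta_md_x)\le\alpha u+\frac{mu}k\,e^{-(\alpha^2-1)\tau^2/2}=\beta_mu.\tag{11}$$

Since $1-c_0=c_0\omega\beta_m$, inequality (10) gives

$$-d_x+c_0\langle v_x,\mathbf g\rangle=c_0(X_x-\omega\beta_md_x)\le c_0\max_{y\in S}X_y+c_0\omega(W_x-\beta_md_x).$$

Take the maximum over $x\in T$, take expectations, and apply (11). ■

*Proof of Theorem 3.* (i) If $\delta=0$ in Step 1, then every $v_x$ vanishes and the claim is trivial. Otherwise, two properties hold throughout Step 3: $G(S_-)\ge u_-$, and $S_+$ is the output of a non-full scan at $u_+$.

The first holds initially by the definition of $\delta$ and is preserved by Lemma 5. The second holds initially because, at $u=k\delta$ and $S=\{x_1\}$, the left side of (5) is at most $\mathbb EX_x^+\le u/k$. It is preserved by construction.

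At termination, the output $S$ satisfies $u_+\le(1+\varepsilon)G(S)$ and $G(S_+)\le G(S)$. Lemma 6 yields $G^*_{c_0}\le(1+\varepsilon)G(S)$. Because $d_x\ge0$,

$$G^*_{c_0/(1+\varepsilon)}\le\frac{G^*_{c_0}}{1+\varepsilon}\le G(S).$$

Each scan halves $\ln(u_+/u_-)$, which starts at $\ln k$. This gives the stated number of scans. The limits for $c$ follow from $\beta_m\to1$.

(ii) We can choose $\kappa$ with $\lambda>0$ and $p\lambda$ arbitrarily small. Indeed, if $J(-\kappa,1)$ is always positive, we use $p(\kappa)\to0$. Otherwise, we approach its first zero from below. Choose $\kappa$ with $p\lambda<\sqrt2\,c\eta$, and then choose $t$ and $r$ in Lemma 4 with $q<\sqrt2\,c\eta r$. That lemma gives $G(S_m)<\eta G^*_c$ for all large $m$ and all $L$. ■

## References

Adler RJ, Taylor JE (2007) *Random Fields and Geometry* (Springer, New York).

Anonymous (n.d.) Module design for pilots training with full flight simulator. Manuscript submitted to *Operations Research*.

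Artstein S, Milman V, Szarek S, Tomczak-Jaegermann N (2004) On convexified packing and entropy duality. *Geometric and Functional Analysis* 14(5):1134–1141.

Clark CE (1961) The greatest of a finite set of random variables. *Operations Research* 9(2):145–162.

De A, Nadimpalli S, O'Donnell R, Servedio RA (2024) Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

Downie A, Gharesifard B, Smith SL (2022) Submodular maximization with limited function access. arXiv:2201.00724.

Gonzalez TF (1985) Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38:293–306.

Mehta A, Nadav U, Psomas A, Rubinstein A (2020) Hitting the high notes: Subset selection for maximizing expected order statistics. arXiv:2012.07935.

Nadimpalli S (2026) Optimal sparsification of Gaussian processes. arXiv:2606.19763.

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14:265–294.

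Plesník J (1987) A heuristic for the $p$-center problem in graphs. *Discrete Applied Mathematics* 17(3):263–268.

Sviridenko M, Vondrák J, Ward J (2017) Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research* 42(4):1197–1218.
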